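\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\style}[1]{\emph{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\ucat}{\mathsf{ucat}}
\newcommand{\eps}{\varepsilon}

\title[Unimodal Category and Merge Trees]{Unimodal Category and Merge Trees\\ in Dimensions Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a compactly supported continuous density on $\real^n$, or on any piecewise linear $n$-manifold without boundary, with $n\geq3$ and $\{f>0\}$ connected. We show that the unimodal category of $f$ lies between $\tau(f)$ and $(n+1)(\tau(f)+6)$, where $\tau(f)$ depends only on how the components of the upper excursion sets merge. For piecewise linear $f$, a sweep of the merge tree computes $\tau(f)$ in polynomial time. The factor $n+1$ is sharp on $\real^n$. For $n\geq7$, no algorithm, however slow, approximates the unimodal category within a factor less than $n$.
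\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

There are two coordinate-free ways to describe the clusters of a density. One follows the connected components of the upper excursion sets as the level drops, and records them in a \style{merge tree}. The other writes the density as a mixture of as few topologically simple summands as possible. The merge tree is cheap to compute in any dimension. The minimal mixture is sensitive to the loops, cavities and knotting of the excursion sets, and has been understood mostly on one-dimensional domains.

Baryshnikov and Ghrist \cite{BG2} found minimal mixtures on trees by a greedy algorithm, and pointed to graphs and then to higher dimensions as the next steps. Graphs have since turned out to be hard, even to approximate. We show that manifolds of dimension at least three behave better. There the summands have room to pass one another, and the merge tree determines their number up to a factor depending only on the dimension.

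\subsection{Unimodal category}

A \style{density} on a space $X$ is a continuous function $f\colon X\to[0,\infty)$ with compact support. A nonzero density $u$ is \style{unimodal} if each set $\{u\geq c\}$, $c>0$, is empty or contractible in itself.

\begin{dfn}[\cite{BG1}]
The \style{unimodal category} $\ucat(f)$ is the least number of unimodal functions with sum $f$, or $\infty$ if there is no such finite sum.
\end{dfn}

This invariant is known on the line \cite{BG1,Govc}, the circle \cite{Govc} and trees \cite{BG2}. On graphs its computation is NP-hard \cite{AB}. For a closely related problem on graphs, Magee and Wang \cite{MW} rule out polynomial-time approximation within any constant factor, under a standard complexity assumption. Assif and Baryshnikov \cite{AB} also prove NP-hardness on a triangulated square, and observe that unimodality is undecidable on complexes of dimension at least four.

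The closest positive result is that of Hickok, Villatoro and Wang \cite{HVW}, which we know through Govc's account \cite{Govc}. They treat generic Morse densities on the plane whose Morse--Smale graph is a tree, so that no excursion set has a hole. The path values and the inequality in the next definition come from their work.

\begin{dfn}
The \style{path value} of $x,y\in X$ is $b(x,y)=\sup_\gamma\min_\gamma f$, where $\gamma$ runs over paths from $x$ to $y$. A list of points $x_1,\ldots,x_k$ of $\{f>0\}$, with repetitions allowed, \style{dominates} $f$ if
\[
\sum_{i=1}^k b(x_i,y)\geq f(y)\qquad\text{for all } y\in X.
\]
Let $\tau(f)$ be the least length of such a list, or $\infty$ if there is none.
\end{dfn}

The path value is the level at which the components containing $x$ and $y$ merge. For example, $m$ peaks of height $h>1$ that all merge at level $1$ give $\tau=\min(m,\lceil h\rceil)$.

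\subsection{Contribution}

Throughout, $X$ is a piecewise linear (PL) manifold without boundary, of dimension $n\geq3$. This includes $\real^n$ and all smooth manifolds of these dimensions. Call $f$ \style{connected} if $\Omega=\{f>0\}$ is nonempty and connected. Both $\ucat$ and $\tau$ add over the components of $\Omega$, so we consider connected densities only.

\begin{thm}\label{thm:main}
Every connected density $f$ on $X$ satisfies
\[
\tau(f)\leq\ucat(f)\leq(n+1)\bigl(\tau(f)+6\bigr).
\]
If $f$ is PL and its merge tree has $\ell$ leaves, then $\tau(f)$ can be computed from that tree in $O(\ell\,\tau(f))$ arithmetic operations.
\end{thm}

The inequalities require nothing of $f$ beyond continuity, and the constants do not depend on the topology of $X$ or of the excursion sets. The lower bound is elementary; the content lies in the upper bound. Its leading factor cannot be improved by any other use of the merge tree.

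\begin{thm}\label{thm:sharp}
For all $n\geq3$ and $m\geq1$ there are connected PL densities $f_0,f_1$ on $\real^n$, with the same merge tree and the same heights on it, such that $\tau(f_0)=\tau(f_1)=\ucat(f_0)=m$ and $\ucat(f_1)\geq(n+1)m$.
\end{thm}

In high dimensions, little can be gained by looking beyond the tree.

\begin{thm}\label{thm:undec}
Fix $n\geq7$ and $m\geq1$. Among connected PL densities on $\real^n$ with rational data, no algorithm distinguishes those with $\ucat(f)=m$ from those with $\ucat(f)\geq nm$. Hence, for constants $\lambda<n$ and $c$, no algorithm always returns a number between $\ucat(f)$ and $\lambda\,\ucat(f)+c$.
\end{thm}

Thus, for $n\geq7$ and up to an additive constant, the factor $n+1$ is achieved in polynomial time and no factor below $n$ is achievable at all.

Theorem \ref{thm:main} also has structural consequences in dimensions $n\geq3$ (Corollary \ref{cor:cons}). It characterizes the densities of finite unimodal category, as Govc did on the line. It shows too that the monotonicity conjecture of \cite{BG1}, disproved on graphs and in the plane in \cite{Govc}, holds up to constants depending only on $n$.

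The upper bound has two steps. In \S\ref{sec:approx} we approximate $f$ by sums of unimodal functions carried by trees. In \S\ref{sec:absorb} we remove the error with Kolmogorov's superposition theorem. The algorithm is in \S\ref{sec:alg}, and Theorems \ref{thm:sharp} and \ref{thm:undec} are proved in \S\ref{sec:sharp} and \S\ref{sec:undec}.

\section{Setup}\label{sec:setup}

\subsection{Path values}

Clearly $b(x,y)\leq\min(f(x),f(y))$ and $b(x,z)\geq\min(b(x,y),b(y,z))$. If $f$ is connected, then $b>0$ on $\Omega\times\Omega$.

\begin{lem}\label{lem:lower}
If $u\leq f$ is unimodal and is maximal at $x$, then $u\leq b(x,\cdot)$. Consequently $\tau(f)\leq\ucat(f)$.
\end{lem}
\begin{proof}
If $u(y)>0$, the set $\{u\geq u(y)\}$ is path connected, contains $x$ and $y$, and lies in $\{f\geq u(y)\}$.
\end{proof}

\begin{lem}\label{lem:slack}
Let $f$ be connected, with $\tau(f)<\infty$, and let $x_0\in\Omega$. There is $\delta>0$ with $b(x_0,\cdot)\geq\delta f$. Every density $g$ with $f/(1+\delta)\leq g\leq f$ then has $\tau(g)\leq\tau(f)+1$.
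\end{lem}
\begin{proof}
Let $x_1,\ldots,x_k$ dominate $f$, with $k=\tau(f)$, and put $\beta=\min_i b(x_0,x_i)>0$. For each $y$ some $b(x_i,y)$ is at least $f(y)/k$, so $b(x_0,y)\geq\min(\beta,f(y)/k)$. Take $\delta=\min(\beta/\max f,1/k)$. Then $\sum_{i=0}^k b(x_i,\cdot)\geq(1+\delta)f$. The path values of $g$ are at least $b/(1+\delta)$, so $x_0,\ldots,x_k$ dominate $g$.
\end{proof}

\subsection{Triangulations}

All triangulations are locally finite. We use the standard facts about subdivisions, regular neighborhoods and balls from \cite[Chapters 2--3]{RS}. A prime denotes barycentric subdivision, and $\hat\rho$ is the barycenter of a simplex $\rho$.

The $n$-simplices of a triangulated $n$-manifold are its \style{chambers}. The \style{dual graph} joins two chambers when they share a facet. It is connected if the manifold is, and the chambers containing any given point span a connected subgraph. Two chambers are \style{near} if some chamber meets both.

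\begin{lem}\label{lem:full}
If $u$ is linear on the simplices of a complex, then $\{u\geq c\}$ deformation retracts onto the full subcomplex spanned by the vertices in $\{u\geq c\}$. The same holds for $\{u>c\}$.
\end{lem}
\begin{proof}
Shrink the barycentric coordinates of the other vertices to zero, and renormalize. This does not decrease $u$.
\end{proof}

We construct our summands on $\Omega$. A continuous $u\colon\Omega\to[0,\infty)$ whose sets $\{u\geq c\}$, $c>0$, are compact extends by zero to a density on $X$. We make this extension without comment.

\subsection{Weights on graphs}

A \style{weight} on a graph is a nonnegative function $w$ on its vertices, not identically zero. It is \style{single-peaked} if every nonempty set $\{w\geq c\}$, $c>0$, is finite and spans a connected subgraph.

\begin{lem}\label{lem:tree}
If $w$ is single-peaked, the graph contains a rooted tree with vertex set $\{w>0\}$ on which $w$ is non-increasing away from the root.
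\end{lem}
\begin{proof}
The positive values of $w$ form a finite or infinite sequence $c_1>c_2>\cdots$. Choose a rooted spanning tree of $\{w\geq c_1\}$, extend it to a spanning tree of $\{w\geq c_2\}$, and continue.
\end{proof}

Say that a graph $G_1$ \style{contracts onto} $G$ if its vertices are partitioned into finite connected \style{blocks}, indexed by the vertices of $G$, so that the blocks of adjacent vertices are joined by an edge. Further edges are allowed. A single-peaked weight on $G$ then pulls back to a single-peaked weight on $G_1$.

\section{Approximation by trees}\label{sec:approx}

\begin{prop}\label{prop:approx}
Let $f$ be a connected density dominated by a list of length $k\geq2$, and let $\eps\colon\Omega\to(0,\infty)$ be continuous. There are $(n+1)k$ unimodal functions, vanishing outside $\Omega$, whose sum differs from $f$ by less than $\eps$ at each point of $\Omega$.
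\end{prop}

We first decompose a discretization of $f$ on a dual graph, and then pass from the graph to the manifold.

\subsection{Lanes}

Several summands may have to cross the same region at heights that add up to more than $f$. We give each one its own lane.

\begin{lem}\label{lem:lanes}
With $f$ and $k$ as above, let $L_0$ triangulate $\Omega$, and put $F(\rho)=\max_\rho f$ for each chamber $\rho$. There are a subdivision $L$ of $L_0$ and single-peaked weights $w_1,\ldots,w_k$ on the dual graph of $L$ such that $\sum_i w_i=F(\rho)$ on every chamber of $L$ inside $\rho$.
\end{lem}
\begin{proof}
Let $x_1,\ldots,x_k$ dominate $f$, and choose a chamber $\rho_i$ containing $x_i$. Let $\beta_i(\rho)$ be the maximum, over paths from $\rho_i$ to $\rho$ in the dual graph, of the least value of $F$ on the path. Each set $\{F\geq c\}$, $c>0$, is finite. So the maximum exists, $0<\beta_i\leq F$, and $\beta_i$ is single-peaked. The chambers meeting a path in $\Omega$ span a connected subgraph, whence $\beta_i(\rho)\geq b(x_i,y)$ for all $y\in\rho$. Thus $\sum_i\beta_i\geq F$, and the shares
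\[
s_i=F\beta_i\Big/\sum_j\beta_j
\]
satisfy $0<s_i\leq\beta_i$ and $\sum_i s_i=F$.

Let $H$ be the graph with vertices $(\rho,j)$, $0\leq j\leq k$, and the following edges for each $j\geq1$: from $(\rho,j)$ to $(\rho,0)$, and from $(\rho,j)$ to $(\tilde\rho,j)$ whenever $\rho,\tilde\rho$ share a facet. Put
\[
w_i(\rho,i)=\beta_i(\rho),\qquad w_i(\rho,0)=s_i(\rho),\qquad
w_i(\rho,j)=\frac{F(\rho)-\beta_j(\rho)}{F(\rho)-s_j(\rho)}\,s_i(\rho)\quad(j\neq0,i).
\]
These weights sum to $F(\rho)$ at each $(\rho,j)$. The fraction lies in $[0,1]$, so $w_i$ is non-decreasing along the path $(\rho,j),(\rho,0),(\rho,i)$. Since $\beta_i$ is single-peaked, so is $w_i$.

It remains to find $L$ whose dual graph contracts onto $H$. Mark $k$ distinct interior points, labeled $1,\ldots,k$, on each $(n-1)$-simplex of $L_0$. In a chamber $\rho$, let $\Gamma_j$ be the cone from an interior point to the $n+1$ points labeled $j$. As $n\geq3$, generic cone points make $\Gamma_1,\ldots,\Gamma_k$ disjoint. Subdivide so that all these trees are subcomplexes, and let $L$ be the second barycentric subdivision of the result.

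For $j\geq1$, the block $(\rho,j)$ consists of the chambers of $L$ in $\rho$ that meet $\Gamma_j$. These blocks are disjoint regular neighborhoods of trees in $\rho$, hence connected manifolds. The other chambers in $\rho$ form the block $(\rho,0)$. It is a manifold and a deformation retract of $\rho\setminus\bigcup_j\Gamma_j$, which is connected because $n\geq3$. It is adjacent to every block $(\rho,j)$, since those are mutually disjoint and $\rho$ is connected. Finally, $(\rho,j)$ and $(\tilde\rho,j)$ share an $(n-1)$-simplex at their common marked point.
\end{proof}

\subsection{Doors}

A triangulation of $\Omega$ is \style{balanced} if its vertices have \style{types} in $\zed/(n+1)$ and each chamber has one vertex of each type. A \style{door of type $p$} is an $(n-1)$-simplex with no vertex of type $p$. It lies in two chambers, and their vertices of type $p$ are its two \style{ends}. We regard the door as an edge between its ends.

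Sorting cells into $n+1$ classes and joining up each class is a classical way to cover a manifold by $n+1$ cells. Compare \cite{Luft} and the dipole moves of \cite{FGG}. We need to do this in all classes at once, without interference and along prescribed trees.

\begin{lem}\label{lem:doors}
A triangulation $L$ of $\Omega$ has a balanced subdivision $K$ with a set of \style{selected} doors such that:
\begin{enumerate}
\item no chamber of $K$ has two selected doors among its facets;
\item for each $p$, the graph $G_p$ of vertices and selected doors of type $p$ contracts onto the dual graph of $L$;
\item if a vertex $v$ of $K$ belongs to the block indexed by $\rho(v)$, then $\rho(v)$ meets every chamber of $L$ that contains $v$.
\end{enumerate}
\end{lem}
\begin{proof}
We first obtain (2) and (3) in $L''$, using all doors. A vertex of $L''$ corresponds to a simplex of $L'$; let its type be the dimension of that simplex. For $p<n$, any two facets of a $(p+1)$-simplex of $L'$ are the ends of a door. For $p=n$, so are any two chambers of $L'$ that share a facet.

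Assign each $p$-simplex of $L'$ to a chamber of $L$ containing it. This gives (3). Call a $p$-simplex \style{private} to $\rho$ if $\hat\rho$ is one of its vertices; it is then necessarily assigned to $\rho$. The private $p$-simplices of $\rho$ are connected by doors. For $p=n$ this is clear. For $p<n$, those in one chamber of $L'$ are connected by exchanging one vertex at a time, and two adjacent chambers of $L'$ in $\rho$ share a private $p$-simplex. Any other $p$-simplex $\alpha\subset\rho$ is joined to a private one, namely another facet of $\alpha*\hat\rho$. So the blocks are connected.

Suppose that $\rho$ and $\tilde\rho$ share a facet $\sigma$. If $p<n$, a $p$-simplex in $\sigma$ with vertex $\hat\sigma$ is assigned to one of the two chambers and is joined to a private simplex of the other. If $p=n$, two chambers of $L'$ are adjacent across $\sigma$. This proves (2).

To obtain (1), subdivide each chamber of $L''$, with vertices $v_0,\ldots,v_n$ indexed by type, as the Schlegel diagram of the $(n+1)$-dimensional cross-polytope. This leaves its boundary unchanged and adds an interior vertex $v_p^*$ of each type. The new chambers $C_S$ are indexed by the nonempty subsets $S\subset\zed/(n+1)$. The chamber $C_S$ has vertices $v_p^*$ for $p\in S$ and $v_p$ for $p\notin S$. Call the result $K$.

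Select all the old doors. Within each old chamber, and for each $p$, select also the common facet of $C_{\{p+1,p+2\}}$ and $C_{\{p,p+1,p+2\}}$; its ends are $v_p$ and $v_p^*$. The old door of type $p$ is a facet of $C_{\{p\}}$. Since $n+1\geq4$, the $3(n+1)$ index sets just named are distinct, which gives (1).

An old door from $v_p$ to $w_p$ has become a path $v_p,v_p^*,w_p^*,w_p$ of selected doors. Putting each $v_p^*$ in the block of $v_p$ therefore preserves (2). It preserves (3), since a chamber of $L$ containing $v_p^*$ contains $v_p$.
\end{proof}

\subsection{From weights to functions}

\begin{lem}\label{lem:transfer}
Let $w_1,\ldots,w_k$ be single-peaked weights on the dual graph of $L$, with everywhere positive sum $W$. There are $(n+1)k$ unimodal functions, vanishing outside $\Omega$, whose sum at any point of a chamber $\rho$ is a convex combination of values of $W$ on chambers near $\rho$.
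\end{lem}
\begin{proof}
Take $K$ from Lemma \ref{lem:doors}. The weight $v\mapsto w_i(\rho(v))$ is single-peaked on $G_p$. Let $T_{p,i}\subset G_p$ be a tree for it as in Lemma \ref{lem:tree}.

Subdivide $K$ by starring each selected door $\sigma$ at an interior point $z_\sigma$. By (1), these operations affect different chambers. The neighbors of $z_\sigma$ are therefore exactly the vertices of $\sigma$ and its two ends. No edges between old vertices are created. For each selected $\sigma$, fix an end $v_\sigma$ and a vertex $a_\sigma\in\sigma$.

Define functions $u_{p,i}$, linear on simplices, by the following vertex values.
\begin{enumerate}
\item[(a)] At a vertex $v$ of type $p$, put $u_{p,i}(v)=w_i(\rho(v))$.
\item[(b)] If $\sigma$ is an edge of $T_{p,i}$, let $u_{p,i}(z_\sigma)$ be the smaller of the values at its ends.
\item[(c)] For each selected $\sigma$, the values assigned to $z_\sigma$ in (b) sum to at most $W(\rho(v_\sigma))$. Write this sum as $(1-\theta_\sigma)W(\rho(v_\sigma))$, with $\theta_\sigma\in[0,1]$. If $q$ is the type of $a_\sigma$, put $u_{q,i}(z_\sigma)=\theta_\sigma u_{q,i}(a_\sigma)$ for all $i$.
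\item[(d)] All other vertex values are zero.
\end{enumerate}
Rules (b) and (c) do not conflict, as the type of $a_\sigma$ is not that of $\sigma$.

Consider the full subcomplex on the vertices where $u_{p,i}>0$. No two vertices of type $p$ are adjacent, and no two of the $z_\sigma$ are adjacent. A vertex $z_\sigma$ from rule (b) has just the two ends of $\sigma$ as neighbors of type $p$. A vertex from rule (c) has just $a_\sigma$. The subcomplex is thus $T_{p,i}$ with its edges bisected and some pendant edges attached. On this tree $u_{p,i}$ is non-increasing away from the root, and only finitely many vertex values exceed any $c>0$. So the excursion sets of $u_{p,i}$ are compact, and by Lemma \ref{lem:full} each nonempty one deformation retracts onto a subtree. Hence $u_{p,i}$ is unimodal.

It suffices to check the claim about the sum at vertices in $\rho$. At a vertex $v$ of $K$ the sum is $W(\rho(v))$, and $\rho(v)$ meets $\rho$. At $z_\sigma$ it is
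\[
(1-\theta_\sigma)W(\rho(v_\sigma))+\theta_\sigma W(\rho(a_\sigma)).
\]
Here $\sigma\subset\rho$, so $\rho(a_\sigma)$ meets $\rho$. The chamber of $L$ containing $v_\sigma*\sigma$ meets both $\rho$ and $\rho(v_\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Cover $\Omega$ by open sets on each of which $|f(y)-f(x)|<\eps(x)$ for all pairs $x,y$. Choose $L_0$ subordinate to a star refinement of this cover. The inequality then holds whenever $x$ and $y$ lie in near chambers of $L_0$. Apply Lemmas \ref{lem:lanes} and \ref{lem:transfer}. Near chambers of $L$ lie in near chambers of $L_0$, so the resulting sum at $x$ is a convex combination of such values $f(y)$.
\end{proof}

\section{Absorbing the remainder}\label{sec:absorb}

The remainder left by Proposition \ref{prop:approx} is small, but it may oscillate on every scale. We absorb it by composing a few extra summands with homeomorphisms, an operation that preserves unimodality.

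\subsection{In a cube}

We use two classical theorems. The first is Kolmogorov's superposition theorem for two variables, in the form given by Lorentz \cite[Chapter 11]{Lor}: there are continuous, strictly increasing $\varphi_q,\psi_q\colon[0,1]\to[0,1]$, $1\leq q\leq5$, such that, with $\xi_q=\varphi_q(x_1)+\psi_q(x_2)$, the operator
\begin{equation}\label{eq:kol}
C[0,2]\to C([0,1]^2),\qquad\chi\mapsto\sum_{q=1}^5\chi\circ\xi_q
\end{equation}
is onto. The second is the Bartle--Graves theorem \cite{BaG}: a bounded linear surjection of Banach spaces has a continuous right inverse, in general nonlinear, taking $0$ to $0$.

\begin{lem}\label{lem:cube}
Let $Q=[0,1]^n$, let $t=x_1-x_2$, and let $B\subset\operatorname{int}Q$ be compact. For every continuous $e$ supported in $B$ with $\|e\|_\infty$ sufficiently small, there are homeomorphisms $h_1,\ldots,h_5$ of $Q$, fixing the boundary, with
\[
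\sum_{q=1}^5 t\circ h_q=5t+e.
\]
\end{lem}
\begin{proof}
Write $y=(x_3,\ldots,x_n)$, and apply a continuous right inverse of \eqref{eq:kol} to each slice $e(\cdot,\cdot,y)$. This gives a continuous $\chi$ with $e=\sum_q\chi(\xi_q,y)$, and $\|\chi\|_\infty\to0$ as $\|e\|_\infty\to0$. Fix a function $\theta$ that is $1$ on $B$, vanishes on $\partial Q$, and is $\Lambda$-Lipschitz for the $\ell^1$ distance. Put $e_q=\theta\cdot\chi(\xi_q,y)$, so that $\sum_q e_q=\theta e=e$. Assume $e$ so small that $\Lambda\|\chi\|_\infty\leq1/2$.

A nonempty fiber of $(\xi_q,y)$ is a point of $\partial Q$, or an arc with ends in $\partial Q$ along which $x_1$ increases as $x_2$ decreases. Along such an arc, $t$ measures $\ell^1$ distance and $\chi(\xi_q,y)$ is constant. So $e_q$ is $\frac12$-Lipschitz in $t$ and vanishes at both ends. Hence $t+e_q$ is strictly increasing along the arc, with the same range as $t$. It follows that
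\[
\Phi_q=(t,\xi_q,y)\qquad\text{and}\qquad\Psi_q=(t+e_q,\xi_q,y)
\]
are embeddings of the compact space $Q$ with the same image. Take $h_q=\Phi_q^{-1}\circ\Psi_q$.
\end{proof}

\subsection{In the manifold}

\begin{prop}\label{prop:absorb}
For every continuous $a\colon\Omega\to(0,\infty)$ there are continuous functions $P$ and $\eps$ on $\Omega$, with $0\leq P\leq a$ and $\eps>0$, having the following property. Whenever $e$ is continuous on $\Omega$ and $|e|<\eps$, the function $P+e$, extended by zero, is a sum of $5(n+1)$ unimodal functions.
\end{prop}
\begin{proof}
There are $n+1$ locally finite families of closed PL $n$-balls in $\Omega$, disjoint within each family, whose interiors together cover $\Omega$. For the $p$-th family, triangulate $\Omega$ by $L$ and slightly enlarge the stars in $L''$ of the barycenters of the $p$-simplices of $L$.

Fix $p$, and list its family as $B_1,B_2,\ldots$. We construct PL balls $D_0\subset D_1\subset\cdots$ in $\Omega$ such that $D_{m-1}\cup B_m\subset\operatorname{int}D_m$ and $D_m$ misses all later $B_j$. Start with a small ball $D_0$ missing the family. Given $D_{m-1}$, join it to $B_m$ by a PL arc whose interior avoids $D_{m-1}$ and all the $B_j$. The union of the two balls and the arc is collapsible, so a small regular neighborhood of it is a ball $D_m$. If the family is exhausted, let $D_m$ be a regular neighborhood of $D_{m-1}$.

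By the PL annulus theorem, the closure of $D_m\setminus D_{m-1}$ is $S^{n-1}\times[m,m+1]$, with $\partial D_{m-1}$ at level $m$. Let $r$ be the second coordinate, and on $D_0$ let $r\in[0,1]$ be a radial coordinate. The interior of the annulus contains a PL embedded cube $Q_m$ on which $r$ is a nonconstant affine function of $x_1-x_2$. By the disc theorem, we may choose the product structure so that $B_m\subset\operatorname{int}Q_m$.

Choose a continuous $\phi\colon[0,\infty)\to(0,\infty)$ that decreases strictly to zero, is affine on each $[m,m+1]$, and satisfies $5(n+1)\phi(m)\leq\min_{D_m}a$. Let $P_p=\phi\circ r$ on the open set $\bigcup_m D_m$, and $P_p=0$ elsewhere. Its nonempty excursion sets are compact balls or a point, so $P_p$ is continuous and unimodal. Also $5(n+1)P_p\leq a$.

On $Q_m$ the function $P_p$ is a nonconstant affine function of $x_1-x_2$. Lemma \ref{lem:cube} therefore gives $\delta_{p,m}>0$ such that, if $e_{p,m}$ is continuous, supported in $B_m$ and bounded by $\delta_{p,m}$, then $5P_p+e_{p,m}=\sum_q P_p\circ h_q$ on $Q_m$. The cubes lie in the interiors of different annuli. So for each $q$ the maps $h_q$ on all the cubes extend by the identity to one homeomorphism of $\bigcup_m D_m$. Hence $5P_p+\sum_m e_{p,m}$ is a sum of five unimodal functions.

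Now let $p$ vary, and put $P=5\sum_p P_p$. By local finiteness there is a continuous $\eps>0$ that is at most $\delta_{p,m}$ on the $m$-th ball of the $p$-th family. If $|e|<\eps$, a partition of unity subordinate to the interiors of the balls splits $e$ into pieces $e_{p,m}$ as above.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:main}]
The lower bound is Lemma \ref{lem:lower}. For the upper bound, assume $\tau(f)<\infty$ and take $\delta$ from Lemma \ref{lem:slack}. Apply Proposition \ref{prop:absorb} with $a=\delta f/(1+\delta)$ to obtain $P$ and $\eps$. The density $g=f-P$ has $\{g>0\}=\Omega$ and is dominated by a list of length $\tau(f)+1\geq2$. By Proposition \ref{prop:approx}, $g=u+e$, where $u$ is a sum of $(n+1)(\tau(f)+1)$ unimodal functions and $|e|<\eps$ on $\Omega$. Then $f=u+(P+e)$, and $P+e$ is a sum of $5(n+1)$ unimodal functions.
\end{proof}

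\subsection{Consequences}

For $0<p<\infty$ put $\ucat^p(f)=\ucat(f^p)$, and let $\ucat^\infty(f)$ be the least number of unimodal functions with pointwise maximum $f$. The monotonicity conjecture of \cite{BG1} asserted that $\ucat^p(f)$ is non-decreasing in $p$.

\begin{cor}\label{cor:cons}
Let $f$ be a connected density on $X$, where $n\geq3$, and let $x_0\in\Omega$.
\begin{enumerate}
\item $\ucat(f)$ is finite if and only if $f/b(x_0,\cdot)$ is bounded on $\Omega$. In particular, a positive continuous function on a closed connected $X$ has
\[
\ucat(f)\leq(n+1)\bigl(\lceil\max f/\min f\rceil+6\bigr).
\]
\item If $0<p<q\leq\infty$, then $\ucat^p(f)\leq(n+1)(\ucat^q(f)+6)$.
\item If $g$ is continuous and $f\leq g\leq Nf$ for an integer $N$, then $\ucat(g)\leq(n+1)(N\,\ucat(f)+6)$.
\end{enumerate}
\end{cor}
\begin{proof}
(1) If $f\leq k\,b(x_0,\cdot)$, then $k$ copies of $x_0$ dominate $f$. The converse follows from Lemmas \ref{lem:lower} and \ref{lem:slack}.

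(2) We follow Govc's use of path values in the planar tree case \cite{Govc}. Let $u_1,\ldots,u_k$ realize $\ucat^q(f)$, with maxima at $x_1,\ldots,x_k$. On $\Omega$, the vector with entries $b(x_i,\cdot)/f$ has $\ell^q$ norm at least $1$, by Lemma \ref{lem:lower}. Its entries lie in $[0,1]$, so $\sum_i b(x_i,\cdot)^p\geq f^p$. The path values of $f^p$ are $b^p$, and hence $\tau(f^p)\leq k$.

(3) A list dominating $f$, repeated $N$ times, dominates $g$.
\end{proof}

Statements (1) and (3) fail on the line, where a finite sum of unimodal functions has bounded variation.

\section{Sweeping the merge tree}\label{sec:alg}

Let $f$ be a connected PL density. A \style{peak} is a component of a set $\{f\geq c\}$, $c>0$, on which $f$ is constant. The merge tree has the peaks as its leaves. Its other nodes record the heights at which components of $\{f\geq c\}$ unite, and its root is the lowest node. By Lemma \ref{lem:full} it is determined by the $1$-skeleton, and it is found by sorting the vertices and applying union--find \cite{CSA}. Split multiple merges into binary ones at the same height. The path value of two peaks is the height of the node where their branches meet.

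\begin{lem}\label{lem:peaks}
In the definition of $\tau(f)$, both the $x_i$ and $y$ may be restricted to peaks.
\end{lem}
\begin{proof}
For $x\in\Omega$, let $\bar x$ maximize $f$ on the component of $x$ in $\{f\geq f(x)\}$. Then $\bar x$ lies in a peak, and $b(x,\cdot)=\min(f(x),b(\bar x,\cdot))$. So replacing $x_i$ by $\bar x_i$ loses nothing. Moreover $\sum_i b(x_i,y)\geq\min\bigl(f(y),\sum_i b(x_i,\bar y)\bigr)$, so the inequality at $\bar y$ implies the one at $y$.
\end{proof}

For a node $v$ and $j\geq0$, define the \style{deficit}
\[
d_v(j)=\min_{x_1,\ldots,x_j}\ \max_y\Bigl(f(y)-\sum_{i=1}^j b(x_i,y)\Bigr),
\]
where the $x_i$ and $y$ range over the leaves above $v$. By Lemma \ref{lem:peaks}, $\tau(f)$ is the least $j$ for which the deficit at the root is at most zero. We compute the deficits from the leaves down.
\begin{enumerate}
\item At a leaf of height $h$, put $d_v(j)=(1-j)h$.
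\item At a node $v$ of height $h$ with children $v_1,v_2$, form the sequences $A_r(j)=d_{v_r}(j)+jh$, $r=1,2$.
\item Merge them into one list $A(0)\geq A(1)\geq\cdots$, and put $d_v(j)=A(j)-jh$.
\end{enumerate}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
A point above one child of $v$ contributes exactly $h$ at each leaf above the other. Therefore
\[
d_v(j)+jh=\min_{j_1+j_2=j}\max\bigl(A_1(j_1),A_2(j_2)\bigr).
\]
An extra point above $v_r$ contributes at least $h$ at each leaf above $v_r$, so $A_r$ is non-increasing. The minimum is thus attained by discarding the $j$ largest terms of the two sequences, and it equals $A(j)$. Computing the first $k$ deficits at every node takes $O(\ell k)$ operations. Doubling $k$ until a nonpositive deficit appears at the root takes $O(\ell\,\tau(f))$ in all.
\end{proof}

\section{Sharpness}\label{sec:sharp}

A compact polyhedron in $\real^n$ has the homotopy type of a complex of dimension at most $n-1$. To force $n+1$ summands at one peak, we use two levels at once.

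\subsection{Doubles}

Let $A\subset C\subset\real^n$ be nonempty compact connected polyhedra, and let $m\geq1$. Place translates $(C_j,A_j)$, $1\leq j\leq m$, in order along the first axis, with disjoint projections to it. Join a rightmost point of $C_j$ to a leftmost point of $C_{j+1}$ by a segment. Triangulate $\real^n$ so that $\bigcup A_j$, $\bigcup C_j$, and the union of the $C_j$ with the segments are full subcomplexes.

Put $s=1/((n+1)m)$. Let $f_{C,A}$ be linear on simplices, with value $1$ at the vertices of the $A_j$, value $s$ at the other vertices of the $C_j$, value $s^2$ at the interior vertices of the segments, and value $0$ at all remaining vertices. By Lemma \ref{lem:full} this density is connected, and it has $m$ peaks of height $1$, merging at height $s^2$. Since $ms^2<1$, we have $\tau(f_{C,A})=m$.

Define the \style{double}
\[
\mathsf D(C,A)=(C\times\{0,1\})\cup(A\times[0,1]).
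\]

\begin{lem}\label{lem:double}
\mbox{}
\begin{enumerate}
\item If $C$ is contractible, then $\ucat(f_{C,C})=m$.
\item If a closed aspherical manifold $M$ of dimension $d\leq n$ has a $\pi_1$-injective map to $\mathsf D(C,A)$, then $\ucat(f_{C,A})\geq(d+1)m$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $f$ for the density in question.

(1) Let $u_j$ be linear on simplices. Let it agree with $f$ at the vertices of $C_j$ and at the interior vertices of the following segment, if any, and vanish at all other vertices. The $u_j$ sum to $f$ and are unimodal by Lemma \ref{lem:full}. The reverse inequality is Lemma \ref{lem:lower}.

(2) Suppose that $f=u_1+\cdots+u_N$ with $u_i$ unimodal and $N<(d+1)m$, so that $Ns<1$. Put $U_i=\{u_i>s^2\}$ and $V_i=\{u_i>s\}$. Any compact subset of either open set lies in a contractible excursion set inside it. So each is empty, or connected and simply connected.

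The set $\{f>s^2\}$ has $m$ components, and each nonempty $U_i$ lies in one of them. Some component $U$ therefore contains at most $d$ nonempty $U_i$. Let $I$ be the set of their indices, and put $V=U\cap\{f>s\}$. By Lemma \ref{lem:full}, $U$ and $V$ deformation retract onto one of the pairs $C_j$ and $A_j$, which we identify with $C$ and $A$. On $C$ we have $f\geq s>Ns^2$, so the $U_i$, $i\in I$, cover $C$. On $A$ we have $f=1>Ns$, so the $V_i$, $i\in I$, cover $A$.

Consider the open subsets
\[
O_i=\Bigl(U_i\times\bigl([0,\tfrac13)\cup(\tfrac23,1]\bigr)\Bigr)\cup\bigl(V_i\times[0,1]\bigr),\qquad i\in I,
\]
of $\real^n\times[0,1]$, and form $O$ in the same way from $U$ and $V$. The $O_i$ lie in $O$ and cover $\mathsf D(C,A)$. Apply van Kampen's theorem to the parts where the last coordinate is less than $\frac23$ and greater than $\frac13$. It shows that the components of each $O_i$ are simply connected, and that $\mathsf D(C,A)\subset O$ induces an isomorphism on $\pi_1$.

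Pulling back the $O_i$, we cover $M$ by at most $d$ open sets whose loops are all null-homotopic in $M$. As $M$ is aspherical, each of these sets is contractible in $M$. But a closed aspherical $d$-manifold requires $d+1$ such sets, by the theorem of Eilenberg and Ganea \cite{EG}.
\end{proof}

\subsection{Knotted cavities}

Let $E\subset\real^3$ be the exterior of a nontrivial knot. It is aspherical, and its boundary torus is $\pi_1$-injective, by the sphere and loop theorems. Its double along the boundary is therefore a closed aspherical $3$-manifold.

A compact polyhedron $Z\subset\{x_1>0\}\subset\real^r$ can be \style{spun} to a copy of $Z\times S^1$ in $\real^{r+1}$, by replacing the $x_1$ half-line with a punctured plane. Using concentric squares for circles keeps the construction PL.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $f_0$, take $A=C$ a point. For $f_1$, spin $n-3$ times to embed $C=E\times T^{n-3}$ in $\real^n$, and take $A=\partial E\times T^{n-3}$. Then $\mathsf D(C,A)$ is itself a closed aspherical $n$-manifold. Apply Lemma \ref{lem:double}.
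\end{proof}

\section{Undecidability}\label{sec:undec}

We build polyhedra in $\real^n$ that either are contractible or receive a $\pi_1$-injective map from $T^{n-1}$, with no algorithm to tell which. A fixed piece carries the torus. A variable piece, attached along a circle, decides whether the torus survives.

\subsection{The fixed piece}

\begin{lem}\label{lem:fixed}
For $n\geq3$ there is a compact connected polyhedron $Z_n\subset\real^{n-1}\times[0,\infty)$, meeting $\real^{n-1}\times\{0\}$ in the boundary $\mu$ of a convex polygon in the $(x_1,x_2)$-plane, such that:
\begin{enumerate}
\item the inclusion $\mu\subset Z_n$ is an isomorphism on integral homology;
\item $\mu$ normally generates $\pi_1Z_n$;
\item there is a $\pi_1$-injective map $T^{n-1}\to Z_n$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $E$ be the exterior of the square knot, which is nontrivial and slice. A meridian of $E$ has properties (1) and (2). For $Z_3$, realize $E$ as a cube with a knotted hole running from top to bottom, and join the bottom rim of the hole to the plane below by a vertical annulus. The torus in (3) is $\partial E$.

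For the induction, let $E^*$ be $E$ with an annulus attached by one end to an interior meridian. We claim that $E^*$ embeds in $\real^3\times[-1,0]$ so that it meets the top in $\partial E$, a standard torus, and the bottom in the free end of the annulus, an unknotted circle.

To see this, write $S^4=B_+\cup B_-$, with the knot in the equator. A slice disc in $B_+$ has a neighborhood $N=D^2\times D^2$. The exterior $E$ meets $N$ exactly in the standard torus $\partial D^2\times\partial D^2\subset\partial N$. Remove a boundary collar from $B_-$ to get a smaller ball $B$, and run the annulus straight across this collar. It ends in an unknotted circle in $\partial B$. A collar arc starting on the knot joins $N$ to $B$ and misses $E^*$. The union of $N$, $B$ and a thin tube around this arc is a $4$-ball, so the closure of its complement is a $4$-ball too. What remains of $\partial N$ and $\partial B$ is a pair of disjoint $3$-balls in its boundary. Identifying it with $[0,1]^3\times[-1,0]$, with these $3$-balls as top and bottom, proves the claim.

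Now spin $Z_n$. The result $Z_n\times S^1\subset\real^n\times[0,\infty)$ meets $\real^n\times\{0\}$ in a standard torus $\mu\times S^1\subset\real^3$. Attach $E^*$ below, along this torus, and call the union $Z_{n+1}$. A translation and a PL homeomorphism of the factor $\real^3$ put the new circle $\mu^*$ in the required position.

By excision, $H_*(Z_{n+1},E^*)=H_*(Z_n\times S^1,\mu\times S^1)=0$, which gives (1). Killing $\mu^*$ kills $\pi_1E$, hence the group of the torus, hence $\pi_1Z_n\times\zed$. This gives (2). The torus is $\pi_1$-injective in $E^*$, and also in $Z_n\times S^1$ because $\mu$ has infinite order. So $\pi_1Z_{n+1}$ is an amalgam containing $\pi_1(Z_n\times S^1)$, which gives (3).
\end{proof}

\subsection{The variable piece}

We use the Adian--Rabin construction \cite{Miller}. From a finite presentation of a group $G$ and a word $w$, it computes a finite presentation of a group $G_w$ whose generators include those of $G$. If $w=1$ in $G$, then $G_w$ is trivial. Otherwise $G$ embeds in $G_w$ by these generators. Fix $G$ with unsolvable word problem and with a generator $a_1$ of infinite order.

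The next lemma is Novikov's device for proving that spheres cannot be recognized \cite[\S10]{VKF}. We include the argument in order to keep track of $a_1$.

\begin{lem}\label{lem:variable}
Given $w$ with $G_w$ perfect, one can compute a finite acyclic simplicial complex $Y$ of dimension at most $3$, and an embedded circle $\gamma\subset Y$, with the following property. If $w=1$, then $Y$ is simply connected. Otherwise $\gamma$ has infinite order in $\pi_1Y$.
\end{lem}
\begin{proof}
Let $G_w=\langle a_i\mid R_j\rangle$. Find by search products of commutators $c_i$ with $a_i=c_i$ in $G_w$, and put
\[
\tilde G=\langle a_i\mid a_ic_i^{-1},\ [a_i,R_j]\rangle.
\]
This is a perfect central extension of $G_w$. If $w=1$, it is abelian and perfect, hence trivial. Otherwise $a_1$ has infinite order in it.

In the presentation complex of $\tilde G$, the generators and the cells $a_ic_i^{-1}$ form an acyclic subcomplex. So the second homology is free, with a basis of tori given by the cells $[a_i,R_j]$. Such a torus maps to zero in $H_2(\tilde G)$. Indeed, it is the image of $[a_i]\times[S^1]$ under the homomorphism $\tilde G\times\zed\to\tilde G$, $(g,l)\mapsto gR_j^l$, and $H_1(\tilde G)=0$. By Hopf's exact sequence, the basis classes are represented by spheres. Find these by a search through simplicial maps, attach $3$-cells along them, and triangulate. The result $Y$ is acyclic with $\pi_1Y=\tilde G$. Let $\gamma$ be the circle $a_1$.
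\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
Fix $Z_n$, perturbed to have rational vertices. Given $w$, test whether $G_w$ is perfect. If it is not, then $w\neq1$. If it is, construct $Y$ and identify $\gamma$ with $\mu$. Since $n\geq7$, general position embeds the rest of $Y$ in the open lower half-space, with computable rational vertices. Put $C=Z_n\cup_\mu Y\subset\real^n$. By Lemma \ref{lem:fixed}(1), $H_*(C,Y)=0$, so $C$ is acyclic.

If $w=1$, then $C$ is simply connected by Lemma \ref{lem:fixed}(2). It is therefore contractible, and $\ucat(f_{C,C})=m$. If $w\neq1$, then $\pi_1C$ is an amalgam over $\zed$ containing $\pi_1Z_n$. Then $T^{n-1}$ maps $\pi_1$-injectively to $\mathsf D(C,C)=C\times[0,1]$, and $\ucat(f_{C,C})\geq nm$ by Lemma \ref{lem:double}. An algorithm separating the two cases would solve the word problem in $G$.

For the last assertion, choose $m$ with $\lambda m+c<nm$.
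\end{proof}

\section{Conclusions}

From dimension three on, the merge tree determines the unimodal category up to constants linear in the dimension. Several limits of this result deserve mention.
\begin{enumerate}
\item The algorithm returns $\tau(f)$, and with it the two bounds. We do not claim to produce the decomposition in polynomial time. The triangulations may be very fine, and $5(n+1)$ of the summands are only known to be continuous, even when $f$ is PL.
\item For $n\geq7$, the infimum of the factors achievable by algorithms, allowing an additive constant, lies in $[n,n+1]$. We do not know its value. Nor have we optimized the constant $6$.
\item Surfaces are not covered. Both the disjoint lanes and the selected doors use $n\geq3$.
\item The \style{strong} unimodal category of \cite{BG2} requires all nonempty intersections of excursion sets of the summands to be contractible. It has no bound in terms of $n$ and $\tau$. Take $m=1$ and $f=f_{C,C}$, with $C$ a wedge of $r$ circles, so that $\ucat(f)\leq7(n+1)$. As noted for graphs in \cite{AB}, the sets $\{u_i>0\}$ of a strong decomposition form a good cover of $\Omega$. With $k$ summands, the nerve lemma gives $\binom k2\geq r$. So the two categories, which agree on trees, have unbounded ratio on $\real^n$.
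\end{enumerate}

\end{document}
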